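\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\begin{document}

\title{General tail comparisons and isoperimetry for enlargements from
Sobolev-type inequalities, without curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On any metric measure space, an entropy--energy inequality with a concave
profile forces tails of Lipschitz functions to decay, and enlargements of sets
to grow, at least as fast as in an explicit one-dimensional model, up to
numerical factors in the measures. No curvature bound is assumed and distances
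are not rescaled. For probability measures, the sharp Sobolev inequality of
the $n$-sphere, $n\geq3$, thus implies the L\'evy--Gromov bound on enlargements
up to a factor independent of $n$. The logarithmic Sobolev inequality implies
the Gaussian bound up to the factor $1/4$, which is optimal. Conversely, for
probability measures on $\R^k$ and non-negative unbounded profiles, such bounds
for all product powers imply the functional inequality with the same profile.
\end{abstract}

\section{Introduction}

This article compares the tail of a random variable with a reference tail,
from above and from below, with an error of at most a constant factor. Our only
hypothesis is an inequality of Sobolev type for the underlying measure. We
find that such an inequality contains the isoperimetric inequality of its model
space, for enlargements of sets and up to a universal factor. We first describe
the question and its history, and then state our results.

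\subsection{Tail comparisons, isoperimetry and functional inequalities}

On Wiener space, Viens \cite{Vie} and Eden and Viens \cite{EV} combined Stein's
method with the Malliavin calculus to obtain comparisons of this precision. If
$\langle DX;-DL^{-1}X\rangle$ is bounded above or below by the Stein kernel of
a Pearson law, evaluated at $X$, then under integrability conditions the far
tail of $X$ is bounded above or below by a multiple of the Pearson tail. They
observe that this improves on estimates through the Laplace transform. Their
proofs depend on an exact integration by parts formula.

Isoperimetry is the other main source of such comparisons. For a set $A$ in a
metric space with a measure $\mu$, let $A_r=\{x:d(x,A)<r\}$. Write $\Phi$ and
$\varphi$ for the standard normal distribution function and density. The
standard Gaussian measure satisfies
\begin{equation}
\mu(A_r)\geq\Phi\left(\Phi^{-1}(\mu(A))+r\right),\label{gauss}
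\end{equation}
see \cite{Bor,ST}. Caps play the role of half-spaces on the sphere, and balls
do so in Euclidean space. Applied to level sets, these inequalities turn the
tail of a Lipschitz function at one level into an upper estimate at all higher
levels and a lower estimate at all lower levels. The spherical and Gaussian
inequalities extend to other spaces under lower bounds on curvature, by the
theorems of L\'evy--Gromov \cite{Gro} and Bakry--Ledoux \cite{BL1}.

Often neither tool is available, and one only knows a Sobolev inequality, or
the logarithmic Sobolev inequality \cite{Gross}
\begin{equation}
\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\int f^2d\mu}\,d\mu
\leq 2C\int|\nabla f|^2d\mu.\label{lsi}
\end{equation}
How much isoperimetry does such an inequality contain? It gives no lower bound
on perimeters (Remark \ref{rem:perimeter}), unless curvature is bounded below
\cite{Led1,Mil}. Herbst's argument bounds the deviation of a $1$-Lipschitz
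function from its mean by $e^{-z^2/2C}$. The transportation inequality of Otto
and Villani \cite{OV}, with Marton's argument, bounds $\mu(A_r)$ once $r$
exceeds $\sqrt{2C\log(1/\mu(A))}$; see \cite{Led2} for both. Neither bound
describes the growth of a set while it is still small. For the sharp Sobolev
inequality of the sphere, Bakry and Ledoux \cite{BL2} obtained the diameter
bound $\pi$ without curvature.

In the reverse direction, Gozlan \cite{Goz} showed that Gaussian concentration
for all product powers of $\mu$ characterizes the quadratic transportation
inequality, which is strictly weaker than (\ref{lsi}) \cite{CG}. The Poincar\'e
inequality has a similar characterization \cite{GRS}. The work closest to ours
is that of Yu \cite{Yu1}. Under non-negative Bakry--\'Emery curvature and some
technical conditions, he identifies the least perimeter of exponentially small
sets in product spaces in terms of entropy--energy inequalities. See also
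\cite{Yu2} on the limit of small volumes.

\subsection{Summary of our results}

Suppose that $\int f^2\log f^2d\mu\leq\Psi(4\int|\nabla f|^2d\mu)$ whenever
$\int f^2d\mu=1$, where $\Psi$ is concave and $C^1$, with $\Psi'>0$. For
$\lambda>0$ put
\begin{equation}
v(\lambda)=2\Psi'(\lambda^2),\qquad
T(\lambda)=\frac{e^{-\Psi(\lambda^2)}}{1+\lambda\sqrt{v(\lambda)}}.\label{T}
\end{equation}
We think of $T(\lambda)$ as the value of a reference tail at the point
$\int^\lambda v$. For (\ref{lsi}) with $C=1$ we have $v=1$, and $T$ has the
order of the normal tail.

\begin{itemize}
\item (Theorem \ref{thm:general}) Let $0<\lambda_1<\lambda_2$ and
$r=\int_{\lambda_1}^{\lambda_2}v$. For every $1$-Lipschitz function $X$,
\[
\mu(X>z)\leq\tfrac1{20}T(\lambda_1)\quad\Longrightarrow\quad
\mu(X\geq z+r)\leq4T(\lambda_2).
\]
The constants do not depend on the space, on $\Psi$, or on $r$.

\item (Theorem \ref{thm:gauss}, Proposition \ref{prop:sharp}) If a probability
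measure satisfies (\ref{lsi}), then
\begin{equation}
\mu(A_r)\geq\frac12\,\Phi\left(\Phi^{-1}\Big(\frac{\mu(A)}2\Big)
+\frac r{\sqrt C}\right)
\geq\frac14\,\Phi\left(\Phi^{-1}(\mu(A))+\frac r{\sqrt C}\right).\label{main}
\end{equation}
The factor $1/4$ is optimal, and so is the product of the two factors $1/2$.

\item (Corollary \ref{cor:models}) There is a universal $c_0>0$ with the
following property. If a probability measure satisfies the sharp Sobolev
inequality of the unit $n$-sphere, $n\geq3$, then $\mu(A_r)$ is at least $c_0$
times the measure of the enlarged spherical cap whose initial measure is
$\mu(A)$. The sharp Euclidean logarithmic Sobolev inequality gives the same
comparison with Euclidean balls.
\end{itemize}

These bounds retain all of the hypothesis. Let $\mu$ be any Borel probability
measure on $\R^k$.

\begin{itemize}
\item (Theorem \ref{thm:converse}) The inequality (\ref{lsi}) holds if and
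only if all powers $\mu^N$ satisfy (\ref{main}) with the same $C$. An analogous
equivalence holds for every non-negative unbounded $\Psi$.

\item (Theorem \ref{thm:rate}) We compute the least initial growth rate of
enlargements of sets of measure $e^{-N\alpha+o(N)}$ under $\mu^N$, for $\alpha$
between zero and the supremum of the relative entropy. This is the analogue for
enlargements of the formula in \cite{Yu1}, with no condition of curvature or
regularity.
\end{itemize}

The proofs start from Herbst's idea of differentiating a Laplace transform,
which is also used with entropy--energy inequalities to bound diameters
\cite[Chapter 7]{BGL}. We replace the exponential test function by a hyperbolic
sine which vanishes below the first level and is constant above the second.
Truncated exponential weights occur in the decay estimates of Li and Wang
\cite{LW} under a spectral gap. Here the two cuts produce a source and a sink
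in a closed first-order differential inequality. Each costs a constant factor,
and nothing is lost between them. The converse follows Gozlan's use of large
deviations \cite{Goz}, with typical sets as in \cite{Yu1} and the
sup-convolution of Bobkov, Gentil and Ledoux \cite{BoGL}.

Section 2 derives the differential inequality, and Section 3 proves the two
tail theorems. Section 4 treats the model spaces and the product powers.
Section 5 is an Appendix with technical proofs and the extremal example.

\section{The entropy--energy inequality}

\subsection{Background and classical results}

Let $\mu$ be a Borel measure, possibly infinite, on a metric space. Put
$|\nabla f|(x)=\limsup_{x'\to x}|f(x')-f(x)|/d(x,x')$, with the value $0$ at
isolated points. A \emph{profile} is a concave $C^1$ function $\Psi$ on
$(0,\infty)$ with $\Psi'>0$, extended to $0$ and $\infty$ by its limits. We say
that $\mu$ satisfies $\mathrm{EE}(\Psi)$ if
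\[
\int f^2\log f^2\,d\mu\leq\Psi\Big(4\int|\nabla f|^2d\mu\Big)
\]
for all bounded Lipschitz $f$ with $\mu(f\neq0)<\infty$ and $\int f^2d\mu=1$.
For a probability measure on a Euclidean space, we require this only for
$f\in C_b^1$, the bounded $C^1$ functions with bounded gradient.

For the affine profile $\Psi(u)=Cu/2+\delta$ we obtain
$\mathrm{LS}(C,\delta)$:
\[
\Ent_\mu(f^2)\leq2C\int|\nabla f|^2d\mu+\delta\int f^2d\mu.
\]
A profile is the infimum of its tangents. Hence $\mathrm{EE}(\Psi)$ is
equivalent to the family $\mathrm{LS}(v(\lambda),\delta(\lambda))$,
$\lambda>0$, where $v$ is the non-increasing function in (\ref{T}) and
\[
\delta(\lambda)=\Psi(\lambda^2)-\lambda^2v(\lambda)/2.
\]
For a probability measure on $\R^k$, subadditivity of entropy
\cite[Chapter 5]{Led2} shows that $\mathrm{LS}(C,\delta)$ for $\mu$ implies
$\mathrm{LS}(C,N\delta)$ for the product measure $\mu^N$ on Euclidean
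$\R^{kN}$. So $\mathrm{EE}(\Psi)$ for $\mu$ implies $\mathrm{EE}(\Psi_N)$ for
$\mu^N$, where $\Psi_N(u)=N\Psi(u/N)$.

Fix a $1$-Lipschitz function $X$, a level $z$, and $r>0$. We write throughout
\[
Y=\min\{(X-z)_+,r\},\qquad s=\mu(X>z),\qquad p=\mu(X\geq z+r),
\]
and assume $s<\infty$. For $X=-d(\cdot,A)$ and $z=-r$ we have $s=\mu(A_r)$ and
$p\geq\mu(A)$. The next lemma, proved in the Appendix, is the only consequence
of $\mathrm{EE}(\Psi)$ used in Sections 2 and 3.

\begin{lemma}
\label{lem:reduce}Assume $\mathrm{EE}(\Psi)$. For $F\in C^1[0,r]$ with $F(0)=0$
and for $\lambda>0$,
\begin{equation}
\Ent_\mu(F(Y)^2)\leq2v(\lambda)\int_{\{0<Y<r\}}F'(Y)^2d\mu
+\delta(\lambda)\int F(Y)^2d\mu.\label{Yineq}
\end{equation}
\end{lemma}

\subsection{A differential inequality}

Assume $p>0$, and let $\E$ denote expectation under the normalized restriction
of $\mu$ to $\{Y>0\}$. Let $h(u)=2\cosh u-2$. For $\lambda>0$ define smooth
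positive functions $y,\eta,W,m$ of $\lambda$ by
\[
\cosh y=\E[\cosh\lambda Y],\quad \eta=\frac y\lambda,\quad W=e^y,\quad
m=h(y)=W-2+W^{-1}.
\]
Note that $m=\E[h(\lambda Y)]$ and $\eta\leq r$. Primes on these functions
denote derivatives in $\lambda$.

\begin{lemma}
\label{lem:jensen}We have $0\leq y'\leq r$, and
\[
\E[h(\lambda Y)\log h(\lambda Y)]-m\log m\;\geq\;2\lambda^2\eta'\sinh y
\;\geq\;0.
\]
\end{lemma}

\begin{proof}
Differentiation gives $y'\sinh y=\E[Y\sinh\lambda Y]\geq0$. Since $Y\leq r$ and
$t\mapsto\sqrt{t^2-1}$ is concave, this is at most $r\sinh y$. It also gives
\begin{equation}
\E[\lambda Yh'(\lambda Y)]-yh'(y)=(\lambda y'-y)h'(y)
=2\lambda^2\eta'\sinh y.\label{gap}
\end{equation}
Regard $uh'(u)$ and $h(u)\log h(u)-uh'(u)$, for $u\geq0$, as functions of the
variable $h=h(u)$. Their derivatives in $h$ are $1+u\coth u$ and
$\log h(u)-u\coth u$. The first increases with $u$. So does the second, since
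its derivative in $u$ is
\[
\coth(u/2)-\coth u+\frac u{\sinh^2u}>0.
\]
Both functions are therefore convex in $h$. Apply Jensen's inequality to each,
using $\E[h(\lambda Y)]=h(y)$ and (\ref{gap}).
\end{proof}

\begin{lemma}
\label{lem:ode}Assume (\ref{Yineq}). Let $\Lambda$ satisfy
$\lambda\Lambda'-\Lambda=\Psi(\lambda^2)$, and define $c=c(\lambda)$ by
\begin{equation}
sW=e^{\Lambda-\lambda c}.\label{cdef}
\end{equation}
Then for all $\lambda>0$,
\begin{equation}
m\,c'\geq v\left(\frac p{2s}\,e^{\lambda r}-2\right).\label{ode}
\end{equation}
\end{lemma}

\begin{proof}
Take $F(x)=2\sinh(\lambda x/2)$ in (\ref{Yineq}). Then $F(x)^2=h(\lambda x)$ and
$F'(x)^2=\lambda^2(h(\lambda x)+4)/4$. Since $h(\lambda r)+4\geq e^{\lambda r}$,
\[
\int F(Y)^2d\mu=sm,\qquad
\int_{\{0<Y<r\}}F'(Y)^2d\mu\leq\frac{\lambda^2}4
\left(s(m+4)-pe^{\lambda r}\right).
\]
By Lemma \ref{lem:jensen},
$\Ent_\mu(F(Y)^2)\geq2s\lambda^2\eta'\sinh y-sm\log s$. Dividing (\ref{Yineq})
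by $s\lambda^2$, we get
\[
2\eta'\sinh y\leq m\,\frac{\Psi(\lambda^2)+\log s}{\lambda^2}
+2v-\frac{vp}{2s}e^{\lambda r}.
\]
Now $c+\eta=(\Lambda-\log s)/\lambda$, so the fraction multiplying $m$ equals
$c'+\eta'$. The lemma follows because $\eta'\geq0$ and $2\sinh y\geq m$.
\end{proof}

\section{Main results}

\subsection{General tail results}

\begin{theorem}
\label{thm:general}Let $\mu$ satisfy $\mathrm{EE}(\Psi)$ for a profile $\Psi$,
and define $v$ and $T$ by (\ref{T}). Let $0<\lambda_1<\lambda_2$ and
$r=\int_{\lambda_1}^{\lambda_2}v(\lambda)\,d\lambda$. For every $1$-Lipschitz
$X$ and every $z$,
\[
\mu(X>z)\leq\tfrac1{20}T(\lambda_1)\quad\Longrightarrow\quad
\mu(X\geq z+r)\leq4T(\lambda_2).
\]
In particular, every Borel set with $\mu(A)>4T(\lambda_2)$ satisfies
$\mu(A_r)>T(\lambda_1)/20$.
\end{theorem}

\begin{proof}
We may assume $p>0$. Write $\psi_j=\Psi(\lambda_j^2)$, $v_j=v(\lambda_j)$ and
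$t_j=\lambda_j\sqrt{v_j}$. Outside $[\lambda_1^2,\lambda_2^2]$, replace $\Psi$
by its tangents at the endpoints. This preserves (\ref{Yineq}), and now
$v=v_1$ on $(0,\lambda_1]$ and $v=v_2$ on $[\lambda_2,\infty)$. Put
\[
B(\lambda)=\int_{\lambda_1}^\lambda(\lambda-u)v(u)\,du\geq0,\qquad
\Lambda=B-\psi_1,\qquad\sigma=se^{\psi_1}\leq\frac1{20(1+t_1)}.
\]
The functions $\lambda\Lambda'-\Lambda$ and $\Psi(\lambda^2)$ agree at
$\lambda_1$ and both have derivative $\lambda v$. So Lemma \ref{lem:ode}
applies, with $W=e^{B-\lambda c}/\sigma$.

\emph{Step 1: $c$ is positive.} We use the barrier
\[
b(\lambda)=7\sigma\int_\lambda^\infty v(u)e^{-B(u)}du.
\]
The function $2v_1B-(B')^2$ has derivative $2B'(v_1-v)$, so it attains its
minimum, zero, at $\lambda_1$. As $B''=v$, this gives
\[
\int_0^\infty ve^{-B}du\leq\int_0^\infty B''e^{-(B')^2/2v_1}du
\leq\sqrt{2\pi v_1}.
\]
For $u\geq\lambda_1$ we have $(u-\lambda_1)v(u)\leq B'(u)$, because $v$ is
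non-increasing. Since $\lambda\leq\lambda_1+(u-\lambda_1)_+$ for
$u\geq\lambda$, we obtain
\[
\lambda b(\lambda)\leq7\sigma\Big(\sqrt{2\pi}\,t_1
+\int_{\lambda_1}^\infty B'e^{-B}du\Big)\leq\frac{7\sqrt{2\pi}}{20}<0.9.
\]
As $\lambda\to0$, the function $c=(B-\log\sigma)/\lambda-\eta$ tends to
$+\infty$, while $b$ stays bounded. Suppose there is a first point at which
$c=b$. Since $e^{0.9}<5/2$, at that point $W\geq2e^B/(5\sigma)\geq8$, and so
$m=W(1-1/W)^2\geq3W/4$. Then (\ref{ode}) gives
\[
-c'\leq\frac{2v}m\leq\frac{20}3\,\sigma ve^{-B}<-b'.
\]
This is impossible at a first zero of $c-b$. Hence $c>b>0$ everywhere.

\emph{Step 2: the case $pe^{\lambda_2r}\geq8s$.} We have
$\Lambda'(\lambda_2)=r$. Therefore
\begin{equation}
\lambda r-\Lambda(\lambda)=\psi_2-v_2(\lambda-\lambda_2)^2/2
\qquad(\lambda\geq\lambda_2).\label{legendre}
\end{equation}
For these $\lambda$, the right side of (\ref{ode}) is at least
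$v_2pe^{\lambda r}/(4s)$. Using $m\leq W$ and (\ref{cdef}), we find
$c'\geq\frac14pv_2e^{\lambda c+\lambda r-\Lambda}$. Since $c>0$,
\[
-\big(e^{-\lambda c}\big)'\geq\lambda c'e^{-\lambda c}
\geq\frac p4\,e^{\psi_2}\lambda v_2e^{-v_2(\lambda-\lambda_2)^2/2}.
\]
Integrating over $[\lambda_2,\infty)$ gives
$1\geq\frac14pe^{\psi_2}(1+\sqrt{\pi/2}\,t_2)$. Thus $p\leq4T(\lambda_2)$.

\emph{Step 3: the case $pe^{\lambda_2r}<8s$.} Put
$w=(\lambda_2-\lambda_1)\sqrt{v_2}$. By (\ref{legendre}),
$\lambda_2r=\psi_2-\psi_1+B(\lambda_2)\geq\psi_2-\psi_1+w^2/2$. Also
$t_2\leq t_1+w$, so that $1+t_2\leq(1+t_1)(1+w)$. Hence
\[
p<8\sigma e^{-\psi_2-w^2/2}\leq\tfrac25(1+w)e^{-w^2/2}\,T(\lambda_2)
\leq T(\lambda_2).
\]
This proves the tail estimate. The statement on sets is its contrapositive for
$X=-d(\cdot,A)$ and $z=-r$.
\end{proof}

\subsection{Optimal constants for the normal reference}

For affine profiles, (\ref{ode}) can be integrated much more precisely.

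\begin{theorem}
\label{thm:gauss}Let $\mu$ satisfy $\mathrm{LS}(C,\delta)$, let $X$ be
$1$-Lipschitz, and let $r>0$. If $2e^\delta\mu(X>z)<1$, then
\begin{equation}
\tfrac12e^\delta\mu(X\geq z+r)\leq
\Phi\left(\Phi^{-1}\big(2e^\delta\mu(X>z)\big)-\frac r{\sqrt C}\right).
\label{upper}
\end{equation}
Consequently, every non-empty Borel set with $e^\delta\mu(A)\leq1$ satisfies
\begin{equation}
2e^\delta\mu(A_r)\geq
\Phi\left(\Phi^{-1}\big(\tfrac12e^\delta\mu(A)\big)+\frac r{\sqrt C}\right).
\label{lower}
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\mu$ by $e^\delta\mu$ and $Y$ by $Y/\sqrt C$ in (\ref{Yineq}), we may
take $C=1$ and $\delta=0$. We may also assume $0<p\leq s<1/2$. Apply Lemma
\ref{lem:ode} with $\Lambda=\lambda^2/2$. With $L=\log(1/s)>0$,
\[
c=\frac\lambda2+\frac L\lambda-\eta,\qquad
\zeta:=\lambda-c=\frac\lambda2-\frac L\lambda+\eta.
\]
Recall that $0<\eta\leq r$ and $\eta'\geq0$. So $c\to+\infty$ at both ends of
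$(0,\infty)$, and $\zeta$ increases from $-\infty$ to $+\infty$ with
$\zeta'>0$. The definition (\ref{cdef}) gives
\begin{equation}
\varphi(c)=sW\varphi(\zeta),\qquad
\varphi(c+r)=sWe^{-\lambda r}\varphi(\zeta-r),\label{densities}
\end{equation}
and since $\zeta'=1-c'$, the inequality (\ref{ode}) reads
\begin{equation}
\frac p{2s}e^{\lambda r}\leq(W+W^{-1})c'+2\zeta'.\label{ode2}
\end{equation}
For $a\in\{0,r\}$ put $U_a=(1+W^{-2})\Phi(-c-a)$. This function tends to $0$ at
both ends of $(0,\infty)$. As $W$ is non-decreasing, (\ref{ode2}) yields
\begin{equation}
U_a'\leq-(1+W^{-2})\varphi(c+a)c'
\leq\frac{\varphi(c+a)}W\Big(2\zeta'-\frac p{2s}e^{\lambda r}\Big).\label{U}
\end{equation}

First take $a=0$ and discard the negative term. By (\ref{densities}),
$U_0'\leq2s\varphi(\zeta)\zeta'$. Integrating from $0$, we get
\begin{equation}
\Phi(-c)\leq2s\Phi(\zeta)\qquad\text{for all }\lambda>0.\label{first}
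\end{equation}

Next take $a=r$, and let $\Theta(u)=\Phi(\Phi^{-1}(u)-r)$. Its derivative
$\Theta'(u)=\exp(r\Phi^{-1}(u)-r^2/2)$ is increasing, and
$\Theta'(\Phi(-c))=\varphi(c+r)/\varphi(c)$. From (\ref{U}), (\ref{densities})
and (\ref{first}),
\begin{align*}
U_r'&\leq\Theta'(\Phi(-c))\,2s\varphi(\zeta)\zeta'-\frac p2\varphi(\zeta-r)\\
&\leq\big[\Theta(2s\Phi(\zeta))\big]'-\frac p2\varphi(\zeta-r).
\end{align*}
Integration over $(0,\infty)$ gives
\[
\frac p2\int_0^\infty\varphi(\zeta-r)\,d\lambda\leq\Theta(2s).
\]

To prove (\ref{upper}), it remains to show that this integral is at least $1$.
Write $\zeta-r=\lambda/2-\ell(\lambda)/\lambda$, where $\ell=L+\lambda r-y$ is
non-decreasing by Lemma \ref{lem:jensen}. Let $\lambda_*$ be the zero of
$\zeta-r$, so that $\ell(\lambda_*)=\lambda_*^2/2$, and put
$\xi=(\lambda-\lambda_*^2/\lambda)/2$. Then $\xi\leq\zeta-r\leq0$ for
$\lambda\leq\lambda_*$, and $0\leq\zeta-r\leq\xi$ for $\lambda\geq\lambda_*$.
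Thus $\varphi(\zeta-r)\geq\varphi(\xi)$. The substitution
$\lambda\mapsto\lambda_*^2/\lambda$ changes the sign of $\xi$, and shows that
\[
\int_0^\infty\varphi(\xi)\,d\lambda
=\int_0^\infty\varphi(\xi)\,\frac{1+\lambda_*^2/\lambda^2}2\,d\lambda
=\int_{-\infty}^\infty\varphi(\xi)\,d\xi=1.
\]

Finally, (\ref{lower}) is trivial if $2e^\delta\mu(A_r)\geq1$. Otherwise it
follows from (\ref{upper}) with $X=-d(\cdot,A)$ and $z=-r$.
\end{proof}

The function $u\mapsto\Phi(\Phi^{-1}(u)+r/\sqrt C)$ is concave and vanishes at
$0$, so (\ref{lower}) gives both inequalities in (\ref{main}). These are
informative until $\mu(A_r)$ reaches $1/2$. For sets of probability greater
than $1/2$, one bounds $1-\mu(A_r)$ by (\ref{upper}) with $X=d(\cdot,A)$ and
$z=0$. The next statement is proved in Section \ref{sec:example}.

\begin{proposition}
\label{prop:sharp}Let $\alpha,\beta>0$. Suppose that
\[
\mu(A_r)\geq\alpha\,\Phi\big(\Phi^{-1}(\beta\mu(A))+r/\sqrt C\big)
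\]
for all $C,r>0$, all probability measures on $\R$ satisfying
$\mathrm{LS}(C,0)$, and all closed $A$ with $0<\beta\mu(A)<1$. Then
$\alpha\beta\leq1/4$.
\end{proposition}

\section{Model spaces and product spaces}

\subsection{Comparisons with the sphere and with Euclidean space}

Let $V_n(\theta)$ be the normalized measure of a cap of radius $\theta$ in the
unit $n$-sphere, with $V_n=1$ on $[\pi,\infty)$. Let $\omega_n$ be the volume
of the unit ball of $\R^n$. The two hypotheses below hold, with optimal
constants, on the sphere and on $\R^n$ respectively \cite[Chapter 6]{BGL}.

\begin{corollary}
\label{cor:models}There is a universal constant $c_0>0$ such that the following
hold for all Borel sets $A$ with $0<\mu(A)<\infty$ and all $r>0$.

\begin{enumerate}
\item Let $n\geq3$, and let $\mu$ be a probability measure such that, for all
bounded Lipschitz $f$,
\[
\|f\|_{2n/(n-2)}^2\leq\|f\|_2^2+\frac4{n(n-2)}\int|\nabla f|^2d\mu.
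\]
If $\mu(A)=V_n(\theta)$, then $\mu(A_r)\geq c_0V_n(\theta+r)$.

\item Let $n\geq1$, and let $\mu$ satisfy $\mathrm{EE}(\Psi)$ with
$\Psi(u)=\frac n2\log\frac u{2\pi en}$. Then
\[
\mu(A_r)\geq c_0\big(\mu(A)^{1/n}+\omega_n^{1/n}r\big)^n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Point 1.} If $\|f\|_2=1$, Jensen's inequality for the measure $f^2\mu$
gives $\int f^2\log f^2d\mu\leq\frac n2\log\|f\|_{2n/(n-2)}^2$. So
$\mathrm{EE}(\Psi)$ holds with $\Psi(u)=\frac n2\log(1+u/q^2)$, where
$q^2=n(n-2)$. Write $\lambda=q\cot\vartheta$ with $0<\vartheta<\pi/2$, and put
$\kappa=n/q>1$. Then
\[
v(\lambda)\,d\lambda=-\kappa\,d\vartheta,\qquad
T(\lambda)=a(\vartheta):=\frac{\sin^n\vartheta}{1+\sqrt n\cos\vartheta}.
\]
The function $a$ increases from $0$ to $1$. By Lemma \ref{lem:cap} in the
Appendix, $V_n/K\leq a\leq KV_n$ for a universal $K\geq1$.

We may assume $\mu(A_r)<1/20$, and define $\vartheta_1$ by
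$a(\vartheta_1)=20\mu(A_r)$. Theorem \ref{thm:general} gives
$\mu(A)\leq4a(\vartheta)$ whenever $0<\vartheta<\vartheta_1$ and
$\kappa(\vartheta_1-\vartheta)\leq r$. Since $\mu(A)>0$, the number
$\vartheta_2=\vartheta_1-r/\kappa$ must be positive, and
$V_n(\theta)\leq4KV_n(\vartheta_2)$.

The function $V_n$ is non-decreasing and log-concave, being the distribution
function of a log-concave density. It follows that
$V_n(\theta+r)\leq4KV_n(\vartheta_2+r)$. Moreover
$V_n(\kappa\vartheta)\leq\kappa^nV_n(\vartheta)$, because
$\sin\kappa u\leq\kappa\sin u$ for $0\leq\kappa u\leq\pi$. Finally
$\kappa^n\leq3^{3/2}$ and $\vartheta_2+r\leq\kappa\vartheta_1$. Together these
give
\[
V_n(\theta+r)\leq4K\kappa^nV_n(\vartheta_1)\leq80\cdot3^{3/2}K^2\mu(A_r).
\]

\emph{Point 2.} Write $\lambda=n/\vartheta$ with $\vartheta>0$. Then
$v(\lambda)\,d\lambda=-d\vartheta$ and
$T(\lambda)=(2\pi e/n)^{n/2}\vartheta^n/(1+\sqrt n)$. By Stirling's formula,
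this is within a universal factor of $\omega_n\vartheta^n$. If
$\mu(A_r)<\infty$, the preceding argument applies with $\kappa=1$ and with
$\omega_n\vartheta^n$ in place of $V_n(\vartheta)$.
\end{proof}

\subsection{Asymptotic results and the converse}

In this section $\mu$ is any Borel probability measure on $\R^k$. Let
$\mathcal G$ be the set of $C^2$ functions $g$ which are bounded together with
their first two derivatives and satisfy $\int e^gd\mu=1$. Put
\[
H(g)=\int ge^gd\mu,\qquad I(g)=\int|\nabla g|^2e^gd\mu.
\]
To prove $\mathrm{EE}(\Psi)$ it suffices to show that $H(g)\leq\Psi(I(g))$ on
$\mathcal G$. Indeed, given $f\in C_b^1$, mollify it, take $e^g$ proportional to
$f^2+\varepsilon$, and pass to the limit in each tangent inequality. Let
$\mathcal S\subset[0,\infty)^2$ be the convex hull of the pairs $(H(g),I(g))$.

A sequence of closed sets $A^N\subset\R^{kN}$ has \emph{exponent} $\alpha$ if
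$\mu^N(A^N)=e^{-N\alpha+o(N)}$. Its \emph{growth rate} is
\[
\liminf_{\rho\downarrow0}\ \liminf_{N\to\infty}\ \frac1{N\rho}
\log\frac{\mu^N\big((A^N)_{\rho\sqrt N}\big)}{\mu^N(A^N)}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:slow}For each $(H,I)\in\mathcal S$ there is a sequence with exponent
$H$ and growth rate at most $\sqrt I$.
\end{lemma}

We also use the fact that $\log\Phi(-t)\sim-t^2/2$. It shows that if
$u_N=e^{-N\gamma+o(N)}$ with $\gamma>0$, then for $0<\rho<\sqrt{2C\gamma}$,
\begin{equation}
\lim_{N\to\infty}\frac1{N\rho}
\log\frac{\Phi\big(\Phi^{-1}(u_N)+\rho\sqrt{N/C}\big)}{u_N}
=\sqrt{\frac{2\gamma}C}-\frac\rho{2C}.\label{ld}
\end{equation}

\begin{theorem}
\label{thm:converse}Let $\mu$ be a Borel probability measure on $\R^k$.

\begin{enumerate}
\item Let $C>0$. Then $\mu$ satisfies $\mathrm{LS}(C,0)$ if and only if there
is $\beta>0$ such that
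\[
\mu^N(A_r)\geq\beta\,\Phi\big(\Phi^{-1}(\mu^N(A))+r/\sqrt C\big)
\]
for all $N$, all non-empty closed $A$ and all $r>0$. One can then take
$\beta=1/4$.

\item Let $\Psi$ be a non-negative unbounded profile, and let $v_N,T_N$ be
given by (\ref{T}) for $\Psi_N$. Then $\mu$ satisfies $\mathrm{EE}(\Psi)$ if and
only if there is $K\geq1$ such that
\[
\mu^N(A)>KT_N(\lambda_2)\quad\Longrightarrow\quad
\mu^N(A_r)>T_N(\lambda_1)/K,\qquad r=\int_{\lambda_1}^{\lambda_2}v_N,
\]
for all $N$, all closed $A$ and all $0<\lambda_1<\lambda_2$. One can then take
$K=20$.
\end{enumerate}
\end{theorem}

\begin{proof}
The direct implications are Theorems \ref{thm:gauss} and \ref{thm:general}
applied to $\mu^N$. For the converses, fix $g\in\mathcal G$ and write $H=H(g)$
and $I=I(g)$.

In Point 1 we may assume $H>0$. By (\ref{ld}), every sequence with exponent $H$
has growth rate at least $\sqrt{2H/C}$. Lemma \ref{lem:slow} gives $H\leq CI/2$.

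In Point 2, suppose that $H>\Psi(I)$. As $\Psi$ is unbounded, there is
$\lambda>\sqrt I$ with $\Psi(\lambda^2)=H$. For fixed $u>0$ we have
$v_N(u\sqrt N)=v(u)$ and $T_N(u\sqrt N)=e^{-N\Psi(u^2)+o(N)}$. Given a small
$\rho>0$, choose $u_1<\lambda<u_2$ with $\int_{u_1}^{u_2}v=\rho$, and use the
hypothesis with $\lambda_j=u_j\sqrt N$. For any sequence with exponent $H$ it
gives
\[
\liminf_{N\to\infty}\frac1N
\log\frac{\mu^N\big((A^N)_{\rho\sqrt N}\big)}{\mu^N(A^N)}
\geq H-\Psi(u_1^2)=\int_{u_1}^\lambda uv(u)\,du
\geq u_1\int_{u_1}^\lambda v.
\]
Let $u_2\downarrow\lambda$ with $\rho$ fixed, and then let $\rho\downarrow0$. The
growth rate is at least $\lambda>\sqrt I$, which contradicts Lemma
\ref{lem:slow}.
\end{proof}

Our last result assumes no functional inequality. Let
$\alpha_{\max}=\sup_{\mathcal G}H$, and let
$J(\alpha)=\inf\{I:(\alpha,I)\in\mathcal S\}$.

\begin{theorem}
\label{thm:rate}Let $\mu$ be a Borel probability measure on $\R^k$, and let
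$0<\alpha<\alpha_{\max}$. The infimum of the growth rates of sequences with
exponent $\alpha$ equals $\sqrt{J(\alpha)}$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:slow} gives the upper bound. For the lower bound we may assume
$J(\alpha)>0$. The function $J$ is convex, finite on $[0,\alpha_{\max})$, and
zero at $0$. So it has a supporting line at $\alpha$ with positive slope, which
we denote by $2/C$. Thus $I(g)\geq J(\alpha)+2(H(g)-\alpha)/C$ on $\mathcal G$.
This is $\mathrm{LS}(C,\delta)$ with $\delta=\alpha-CJ(\alpha)/2$. Apply
(\ref{lower}) to $\mu^N$, which satisfies $\mathrm{LS}(C,N\delta)$, and use
(\ref{ld}) with $\gamma=\alpha-\delta$. Every sequence with exponent $\alpha$
then has growth rate at least $\sqrt{2(\alpha-\delta)/C}=\sqrt{J(\alpha)}$.
\end{proof}

\section{Appendix}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Choose continuous functions $0\leq\chi_j\leq1$, compactly supported in $(0,r)$
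and increasing to $1$ there. Let $F_j(x)=\int_0^xF'\chi_j$, a $C^1$ function on
$\R$. Then $f=F_j(X-z)$ is bounded and Lipschitz, vanishes outside $\{X>z\}$,
and satisfies
\[
|\nabla f|\leq|F_j'(X-z)|\leq|F'(Y)|\,\mathbf 1_{\{0<Y<r\}}.
\]
Apply $\mathrm{LS}(v(\lambda),\delta(\lambda))$ to $f$. As $j\to\infty$,
$F_j(X-z)\to F(Y)$ uniformly, which gives (\ref{Yineq}). For a probability
measure on a Euclidean space, first replace $X$ by its mollifications. They are
smooth and $1$-Lipschitz and converge uniformly to $X$, so the inequality with
energy $\int F_j'(X-z)^2d\mu$ follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
Choose $g_1,g_2,\dots$ from a finite subset of $\mathcal G$, so that the
averages of $(H(g_i),I(g_i))$ over $i\leq N$ tend to $(H,I)$. Put
$S_N(x)=\sum_{i\leq N}g_i(x_i)$. Under the probability measure $e^{S_N}\mu^N$,
the sum $S_N$ has mean $h_N=NH+o(N)$ and variance $O(N)$. Let
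$A^N=\{S_N\geq h_N-N^{2/3}\}$. By Chebyshev's inequality,
\[
(1-o(1))\,e^{-h_N-N^{2/3}}\leq\mu^N(A^N)\leq e^{-h_N+N^{2/3}},
\]
so this sequence has exponent $H$.

Let $g_i^\varepsilon(x)=\sup_{x'}\{g_i(x')-|x-x'|^2/2\varepsilon\}$. If $M$
bounds the Hessians of the $g_i$ and $\varepsilon M<1$, Taylor's formula gives
$g_i^\varepsilon\leq g_i+\varepsilon|\nabla g_i|^2/(2-2\varepsilon M)$. Hence,
uniformly in $i$,
\[
\log\int e^{g_i^\varepsilon}d\mu\leq\varepsilon I(g_i)/2+O(\varepsilon^2).
\]
On $(A^N)_{\rho\sqrt N}$ we have
$\sum_ig_i^\varepsilon(x_i)\geq h_N-N^{2/3}-N\rho^2/2\varepsilon$. Markov's
inequality now yields
\[
\limsup_{N\to\infty}\frac1N\log\mu^N\big((A^N)_{\rho\sqrt N}\big)
\leq-H+\frac{\rho^2}{2\varepsilon}+\frac{\varepsilon I}2+O(\varepsilon^2).
\]
Take $\varepsilon=\rho/t$ with $t>0$ fixed. The growth rate is at most
$t/2+I/2t$, and the infimum of this over $t$ is $\sqrt I$.
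\end{proof}

\subsection{An extremal example\label{sec:example}}

Let $\nu$ be a probability measure on a compact interval, and let $\varrho$ be
the density of its absolutely continuous part. Using $\log t\leq t-1$, then
$\operatorname{Var}_\nu(f^2)=\frac12\iint(f(x)^2-f(x')^2)^2d\nu\,d\nu$, and then
the Cauchy--Schwarz inequality, we have for Lipschitz $f$
\begin{equation}
\Ent_\nu(f^2)\leq\frac{\operatorname{Var}_\nu(f^2)}{\int f^2d\nu}
\leq2(\max f-\min f)^2\leq2\int\frac{dx}\varrho\int(f')^2\varrho\,dx.\label{osc}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Fix $r>0$. Let $\nu$ be the probability measure with density
\[
\varrho(x)=\frac{\tanh(r/2)}{2\cosh^2(x/2)}\qquad(0<x<r)
\]
and an atom of mass $1/\cosh^2(r/2)$ at $r$. For $w(x)=\frac12\coth(x/2)$,
direct calculation gives $(w\varrho)'+w^2\varrho=-\varrho/4$ and
$w(r)\varrho(r)=\nu(\{r\})/4$. Expanding $\int_0^r(f'-wf)^2\varrho\,dx\geq0$ and
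integrating by parts, we get for Lipschitz $f$ with $f(0)=0$
\begin{equation}
\int f^2d\nu\leq4\int_0^r(f')^2\varrho\,dx.\label{hardy}
\end{equation}

For $0<s<1/2$, let $\mu_s$ be the sum of $s\nu$ and an atom of mass $1-s$ at
$0$. For any Lipschitz $f$, the entropy $\Ent_{\mu_s}(f^2)$ is the sum of
$s\Ent_\nu(f^2)$ and the entropy of the two values $a_0^2=f(0)^2$ and
$a_1^2=\int f^2d\nu$ under the weights $1-s$ and $s$. Take $a_0,a_1\geq0$. By
the two-point logarithmic Sobolev inequality \cite[Appendix]{DSC}, the latter
entropy is at most
\[
\frac{s(1-s)}{1-2s}\log\Big(\frac{1-s}s\Big)(a_1-a_0)^2.
\]
Also $(a_1-a_0)^2\leq\int(f-f(0))^2d\nu$. By (\ref{osc}) and (\ref{hardy}),
$\mu_s$ therefore satisfies $\mathrm{LS}(C_s,0)$ with
$C_s=(2+o(1))\log(1/s)$ as $s\to0$.

Take $A=\{r\}$, so that $\mu_s(A_r)=s$ and $\mu_s(A)=s/\cosh^2(r/2)$. Define $t$
by $\Phi(-t)=\beta\mu_s(A)$. As $s\to0$ we have $t\sim\sqrt{C_s}$, and hence
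$\Phi(-t+r/\sqrt{C_s})/\Phi(-t)\to e^r$. The assumed inequality gives
$\alpha\beta\leq e^{-r}\cosh^2(r/2)$. Let $r\to\infty$.
\end{proof}

\begin{remark}
\label{rem:perimeter}The restriction to enlargements is necessary. By
(\ref{osc}), the probability density proportional to $|x|^{1/2}$ on $[-1,1]$
satisfies a logarithmic Sobolev inequality. Yet $[-1,0]$ has measure $1/2$ and
zero boundary measure.
\end{remark}

\subsection{The measure of a cap}

The following estimate is classical.

\begin{lemma}
\label{lem:cap}For $n\geq3$ and $0<\theta\leq\pi/2$, the ratio of $V_n(\theta)$
to $\sin^n\theta/(1+\sqrt n\cos\theta)$ lies between two positive universal
constants.
\end{lemma}

\begin{proof}
We have $V_n(\theta)=\int_0^\theta\sin^{n-1}u\,du/\int_0^\pi\sin^{n-1}u\,du$,
and the denominator has order $n^{-1/2}$. The substitution
$\sin u=e^{-t/n}\sin\theta$ turns the numerator into
\[
\frac{\sin^n\theta}n\int_0^\infty
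\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t/n}\sin^2\theta}}.
\]
The expression under the root lies between
$\max\{\cos^2\theta,\min(t,1)/n\}$ and $\cos^2\theta+2t/n$. So the integral has
order $\sqrt n/(1+\sqrt n\cos\theta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.

\bibitem{BL1} D. Bakry, M. Ledoux. L\'evy--Gromov's isoperimetric inequality
for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123
(1996).

\bibitem{BL2} D. Bakry, M. Ledoux. Sobolev inequalities and Myers's diameter
theorem for an abstract Markov generator. \emph{Duke Math. J.} 85 (1996).

\bibitem{BoGL} S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of
Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80 (2001).

\bibitem{Bor} C. Borell. The Brunn--Minkowski inequality in Gauss space.
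\emph{Invent. Math.} 30 (1975).

\bibitem{CG} P. Cattiaux, A. Guillin. On quadratic transportation cost
inequalities. \emph{J. Math. Pures Appl.} 86 (2006).

\bibitem{DSC} P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities
for finite Markov chains. \emph{Ann. Appl. Probab.} 6 (1996).

\bibitem{EV} R. Eden, F. Viens. General upper and lower tail estimates using
Malliavin calculus and Stein's equations. arXiv:1007.0514 (2010).

\bibitem{Goz} N. Gozlan. A characterization of dimension free concentration in
terms of transportation inequalities. \emph{Ann. Probab.} 37 (2009).

\bibitem{GRS} N. Gozlan, C. Roberto, P.-M. Samson. From dimension free
concentration to the Poincar\'e inequality. \emph{Calc. Var. Partial
Differential Equations} 52 (2015).

\bibitem{Gro} M. Gromov. \emph{Metric Structures for Riemannian and
Non-Riemannian Spaces}, Appendix C. Birkh\"auser, 1999.

\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J.
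Math.} 97 (1975).

\bibitem{Led1} M. Ledoux. A simple analytic proof of an inequality by P. Buser.
\emph{Proc. Amer. Math. Soc.} 121 (1994).

\bibitem{Led2} M. Ledoux. \emph{The Concentration of Measure Phenomenon}.
Amer. Math. Soc., 2001.

\bibitem{LW} P. Li, J. Wang. Complete manifolds with positive spectrum.
\emph{J. Differential Geom.} 58 (2001).

\bibitem{Mil} E. Milman. Isoperimetric and concentration inequalities:
equivalence under curvature lower bound. \emph{Duke Math. J.} 154 (2010).

\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand
and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173
(2000).

\bibitem{ST} V. Sudakov, B. Tsirelson. Extremal properties of half-spaces for
spherically invariant measures. \emph{J. Soviet Math.} 9 (1978).

\bibitem{Vie} F. Viens. Stein's lemma, Malliavin calculus, and tail bounds,
with application to polymer fluctuation exponent. \emph{Stochastic Process.
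Appl.} 119 (2009).

\bibitem{Yu1} L. Yu. Large deviations principle for isoperimetry and its
equivalence to nonlinear log-Sobolev inequalities. arXiv:2510.04030 (2025).

\bibitem{Yu2} L. Yu. Sharp small-volume isoperimetry from log-Sobolev
inequalities. arXiv:2609.23537 (2026).
\end{thebibliography}

\end{document}
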